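# Cardini: Learning Logically Weakest Conjunctive Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sorcar algorithm seeks weak inductive invariants by using few of its $n$ candidate predicates. When the predicates are logically dependent, however, a shorter conjunction need not be weaker. We ask how many rounds of Horn-ICE learning it takes to obtain a *logically weakest* conjunctive invariant, one that no other conjunctive invariant strictly contains. For every predicate set, we prove that the deterministic worst-case number of rounds needed to weaken a given invariant, or to certify that it is weakest, *equals* the size of a largest laminar family of conjunctions above it. This characterizes the predicate sets that admit polynomially many rounds. Learning a weakest invariant over the equalities between $k$ variables takes $\Theta(2^k)$ rounds. Over non-strict linear inequalities in any number of real variables, it takes $\Theta(n^{\max\{2,e\}})$ rounds in the worst case, provided the strongest invariant is nonempty and satisfies at most a fixed number $e$ of independent affine equations. Over the integers, exponentially many rounds can be necessary even for $e=0$.

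**Keywords:** Invariant synthesis · Horn-ICE learning · Conjunctive formulas · Query complexity

## 1 Introduction

A common way to automate deductive verification is to fix a set $\mathcal P$ of $n$ predicates and search for an inductive invariant among their conjunctions. In the Horn-ICE framework [7, 11], a learner proposes conjunctions, and a teacher who sees the program accepts them or returns counterexamples. Houdini [9] finds the strongest conjunctive invariant in linearly many rounds. Neider, Saha, Garg, and Madhusudan [15] designed Sorcar to keep a linear bound while favoring *weaker* invariants, which they identify with smaller sets of conjuncts.

**Fewer Conjuncts Versus Weaker Invariants.** Dropping a conjunct need not weaken a formula. Suppose that a loop starts with $z=0$, increments $z$, and asserts $z\ge-1$, and let $\mathcal P=\{z\ge0,\ z\ge-1\}$. Both Houdini and Sorcar-Max return all of $\mathcal P$. The invariant $\{z\ge0\}$ has as few conjuncts as possible, yet it describes the same configurations. Only $\{z\ge-1\}$ is weaker.

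This distinction matters when an invariant is used as a specification, since a weaker one demands less of the code that establishes it. We therefore ask:

> *How many rounds does it take to learn a conjunctive invariant that cannot be logically weakened?*

A merely *irredundant* invariant, of which no proper subset is an invariant, can always be found in $O(n^2)$ rounds by running Houdini once per predicate. The cost of a weakest invariant depends on what the predicates mean.

**The Cardini Algorithm.** Our learner, named after a third magician, starts from Houdini's invariant and repeatedly proposes the smallest weakening that its counterexamples permit. Its conjectures above an invariant $I$ form a *laminar family*: any two are nested or intersect exactly in $I$. Conversely, every such family yields a program that costs every learner one round per member. Hence, Cardini is exactly optimal for weakening a given invariant (Theorem 1). For learning a weakest invariant from scratch, it is optimal up to a factor $O(n)$ for every predicate set (Theorem 2).

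Table 1 lists the consequences for standard predicate classes. In the first two rows, Cardini is optimal up to a constant factor. In the third, the lower bound is the exact cost of weakening a given invariant, and the upper bound requires a refined algorithm.

**Table 1.** Worst-case rounds for learning a weakest invariant. Inequalities are non-strict, and $e$ bounds the codimension of the strongest invariant, which is assumed nonempty.

| Predicates | Lower bound | Upper bound |
|---|---|---|
| Equalities between $k$ variables | $2^{k-1}-1$ | $2^{k+1}$ |
| Real inequalities, any dimension, $e$ fixed | $\Omega(n^{\max\{2,e\}})$ | $n^2+2n^e+1$ |
| Inequalities over $\mathbb R^d$, $e=0$, $2\le d\le n/2+1$ | $d(n-d+2)-1$ | $O(dn^{3/2})$ |
| Real octagonal inequalities | $3^e-1$ (for $n\ge2e^2$) | $n^2+3^en+1$ |
| Integer octagonal inequalities, $e=0$ | $2^{\lfloor n/4\rfloor}$ | $2^n$ |

### Related Work

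Bradley and Manna [5] compute minimal inductive subclauses. Ivrii et al. [14] and Berryhill et al. [4] compute minimal safe inductive subsets of a set of lemmas. These methods minimize with respect to syntactic inclusion. Logical optimality has been pursued for preconditions [17], specifications [1], and solutions of constrained Horn clauses [12], by procedures that inspect the program. We are not aware of earlier tight bounds on the number of counterexamples that it requires.

Feldman et al. [8] prove exponential query lower bounds for finding *any* CNF invariant of polynomial length. In our setting, finding some invariant takes linearly many rounds, so the additional cost is due entirely to optimality. Our lower bounds also hold for their Hoare queries.

Several ingredients come from elsewhere. The elimination algorithm is the closure algorithm for intersection-closed classes [13]. When no two members of the laminar family are nested, our lower bound is an instance of Angluin's sunflower argument [3]. The role of covers in Theorem 2 resembles that of frontiers in query learning [6]. The stack in Sect. 4.4 is borrowed from path-based search for strongly connected components [10], and is close to Allamigeon's search for terminal components of hypergraphs [2].

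## 2 Background

Let $\mathcal C$ be a set of configurations and $\mathcal P$ a set of $n$ predicates over $\mathcal C$. For $X\subseteq\mathcal P$, let $[\![X]\!]$ be the set of configurations satisfying all of $X$. The family $\mathcal L=\{[\![X]\!]\mid X\subseteq\mathcal P\}$ of *conjunctions* is closed under intersection.

For $I\subseteq\mathcal C$, let $\mathrm{Th}(I)$ be the set of predicates that hold throughout $I$. Sets of this form are called *closed*. We have $[\![\mathrm{Th}(I)]\!]=I$ for $I\in\mathcal L$. Thus, for $I,J\in\mathcal L$, the inclusion $I\subsetneq J$ is equivalent to $\mathrm{Th}(J)\subsetneq\mathrm{Th}(I)$.

### 2.1 The Horn-ICE Learning Framework

A *constraint* has the form $W\to c$, where $W\subseteq\mathcal C$ is finite and $c\in\mathcal C\cup\{\mathit{false}\}$. A set $H\subseteq\mathcal C$ *violates* it if $W\subseteq H$ and $c\notin H$.

We identify a program with the set $\Pi$ of constraints given by its verification conditions. Initial configurations give constraints $\emptyset\to c$, transitions give $\{c\}\to c'$, and assertion violations give $\{c\}\to\mathit{false}$. A program with only these three forms is a *simple loop*. Procedure calls give constraints with several premises.

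An *invariant* is a set that violates no constraint of $\Pi$. It is *conjunctive* if it belongs to $\mathcal L$. A conjunctive invariant is *weakest* if no conjunctive invariant strictly contains it. A program may have several weakest invariants.

The learner knows the meaning of the predicates but does not know $\Pi$. In each *round*, it conjectures a set $H$. The teacher accepts if $H$ is an invariant and otherwise returns one constraint of $\Pi$ that $H$ violates. The learner may continue after an acceptance, and every conjecture counts as a round. The constraints received so far form the *sample* $\mathcal S$. A set is *consistent* if it violates none of them. The intersection of two consistent sets is consistent.

### 2.2 The Elimination Algorithm

Given a closed set $X$, the procedure $\mathrm{Elim}(X)$ repeatedly looks for a constraint $W\to c$ in $\mathcal S$ that $[\![X]\!]$ violates. It fails if $c=\mathit{false}$, and otherwise replaces $X$ by $X\cap\mathrm{Th}(\{c\})$.

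Every consistent conjunction containing $[\![X]\!]$ must contain $c$. Hence, $\mathrm{Elim}(X)$ returns the largest consistent closed subset of $X$, and fails exactly if there is none.

Houdini conjectures $\mathrm{Elim}(\mathcal P)$ in every round. If a conjunctive invariant exists, it finds the strongest one, $I_0$, in at most $n-|\mathrm{Th}(I_0)|+1$ rounds. Otherwise, it fails after at most $n+1$ rounds.

## 3 The Cardini Horn-ICE Learning Algorithm

Algorithm 1 has two parts that share one sample. The procedure `Weaken` solves the *weakening problem*: given a conjunctive invariant $I$, find a strictly weaker one or report that $I$ is weakest. The procedure `Cardini` iterates it.

**Algorithm 1.** The Cardini learning algorithm

```
Procedure Weaken(I):
    while some consistent conjunction strictly contains I do
        choose such a conjunction J with |Th(J)| maximum;
        conjecture J;
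        if the teacher accepts then return J;
        add the counterexample to S;
    return "I is weakest";

Procedure Cardini:
    I ← the result of Houdini (abort if Houdini fails);
    while Weaken(I) returns an invariant J do I ← J;
    return I;
```

Every invariant is consistent, so the answers are correct. No conjunction is conjectured twice, so there are at most $2^n$ rounds.

### 3.1 Weakening an Invariant

A family $\mathcal F\subseteq\mathcal L$ of strict supersets of $I\in\mathcal L$ is *laminar above $I$* if any two members are nested or intersect exactly in $I$. Let $\lambda(I)$ be the largest size of such a family. A configuration is *private* to $J\in\mathcal F$ if it lies in $J$, but neither in $I$ nor in a member strictly contained in $J$.

We use the standard fact that a family of nonempty subsets of a $v$-element set, any two of which are nested or disjoint, has at most $2v-1$ members if $v\ge1$.

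**Theorem 1 (Exact cost of weakening).** *Let $I\in\mathcal L$.*

1. *If $I$ is an invariant, `Weaken`$(I)$ takes at most $\lambda(I)$ rounds.*
2. *Let $\mathcal F$ be laminar above $I$. There is a program with strongest invariant $I$ on which every correct deterministic learner takes at least $|\mathcal F|$ rounds, both for weakening $I$ and for learning a weakest invariant. A randomized learner with error at most $1/3$ takes at least $|\mathcal F|/3$ rounds in expectation.*

*Part 2 holds whichever counterexamples the teacher selects, and even if the learner may conjecture arbitrary sets. It uses only constraints with at most two premises, and only simple loops if every member of $\mathcal F$ has a private configuration.*

*Proof (of Theorem 1).* For Part 1, suppose that $J$ is conjectured before $J'$. When $J$ was chosen, both sets were consistent. Thus, $J\cap J'$ was a consistent conjunction between $I$ and $J$. By the choice of $J$, it equals $I$ or $J$. The conjectures are distinct, so they form a laminar family above $I$ with one member per round.

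For Part 2, we first choose for each $J\in\mathcal F$ a set $W_J\subseteq J\setminus I$ such that

$$W_J\subseteq K\iff J\subseteq K\qquad\text{for all }K\in\mathcal F\cup\{I\}.\tag{1}$$

If $W_J$ is nonempty, any such $K\supseteq W_J$ belongs to $\mathcal F$ and is comparable with $J$. It therefore suffices to exclude $K\subsetneq J$.

- If $J$ has a private configuration $c$, as every minimal member does, let $W_J=\{c\}$.
- Otherwise, let $J'$ be maximal among the members strictly inside $J$, and let $W_J=\{c,c'\}$ with $c\in J'\setminus I$ and $c'\in J\setminus J'$. A member containing $c$ is comparable with $J'$. If it also contains $c'$, it strictly contains $J'$ and hence is not strictly inside $J$.

The members containing a given $c\notin I$ form a chain. Let $m(c)$ be the least of them, if there is one. Likewise, every non-maximal member $J$ has a least strict superset $J^+$ in $\mathcal F$. Let $\Gamma$ consist of the constraints

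- $\emptyset\to c$ for all $c\in I$;
- $\{c\}\to c'$ for all $c\notin I$ such that $m(c)$ exists and all $c'\in m(c)$; and
- $\{c\}\to\mathit{false}$ for all other $c\notin I$.

For $J\in\mathcal F$, let $\Gamma_J=\{W_J\to\mathit{false}\}$ if $J$ is maximal, and $\Gamma_J=\{W_J\to c\mid c\in J^+\}$ otherwise. By (1), the sets $W_J$ are distinct, so the sets $\Gamma_J$ are pairwise disjoint. Define

$$\Pi=\Gamma\cup\bigcup_{K\in\mathcal F}\Gamma_K,\qquad \Pi_J=\Gamma\cup\bigcup_{K\in\mathcal F\setminus\{J\}}\Gamma_K .$$

The set $I$ is the strongest invariant of all these programs.

Moreover, $I$ is the *only* invariant of $\Pi$. An invariant containing some $c\notin I$ must contain $m(c)$. It must then contain $m(c)^+$, and so on up to a maximal member $K$, at which point it violates $\Gamma_K$.

On the other hand, $J$ is an invariant of $\Pi_J$. It clearly satisfies $\Gamma$. If $K\ne J$ and $W_K\subseteq J$, then $K\subsetneq J$ by (1). Hence, $K$ is not maximal and $K^+\subseteq J$.

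Now fix any teacher for $\Pi$. A correct learner must declare $I$ weakest. If it does so after fewer than $|\mathcal F|$ rounds, then for some $J$ it has received no constraint from $\Gamma_J$. All its counterexamples belong to $\Pi_J$, and all its accepted conjectures are invariants of $\Pi_J$ because $\Pi_J\subseteq\Pi$. The same run is thus possible on $\Pi_J$, where the answer is wrong.

For a randomized learner, let $\rho_J$ be the probability of receiving a constraint from $\Gamma_J$ on $\Pi$. A teacher for $\Pi_J$ can imitate the teacher for $\Pi$ until that happens. The learner then errs on $\Pi_J$ with probability at least $2/3-\rho_J$, so $\rho_J\ge1/3$. Its expected number of rounds on $\Pi$ is at least $\sum_J\rho_J\ge|\mathcal F|/3$. $\square$

The lower bound uses only that each answer either exhibits one constraint or remains true when constraints are deleted. It therefore also applies to Hoare queries [8], in which the learner chooses a precondition and a postcondition independently.

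### 3.2 Learning a Weakest Invariant

A *cover* of $I\in\mathcal L$ is a minimal conjunction strictly containing $I$. Let $\Delta(I)$ be the number of covers. Distinct covers intersect exactly in $I$, so they form a laminar family in which every member has a private configuration.

Multiplying the bound of Theorem 1 by the number of calls to `Weaken` would be wasteful. Since `Weaken` tries small changes first, a long successful call must discard many predicates.

**Theorem 2 (Learning from scratch).**

1. *If every conjunctive invariant of the program has at most $\Delta\ge1$ covers, Cardini takes at most $n\Delta+1$ rounds.*
2. *Consider a deterministic learner that is correct on all programs. On every program and with every teacher, it takes at least $\Delta(I)$ rounds, where $I$ is the invariant it outputs.*

*Consequently, a class of predicate sets admits polynomially many rounds if and only if $\max_{I\in\mathcal L}\Delta(I)$ is polynomially bounded in $n$.*

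*Proof (of Theorem 2).* For Part 1, consider one call `Weaken`$(I)$. Define the *weight* of a conjecture $J$ as $|\mathrm{Th}(I)|-|\mathrm{Th}(J)|$. Weights do not decrease during the call, because the family of consistent conjunctions only shrinks. Let $g$ be the last weight, or $0$ if the call makes no conjecture.

Each conjecture contains a cover of $I$. By laminarity, the conjectures containing a fixed cover form a chain, so they have distinct weights in $\{1,\dots,g\}$. The call therefore takes at most $g\Delta$ rounds.

A successful call removes exactly $g$ predicates from $\mathrm{Th}(I)$, and the final call has $g\le|\mathrm{Th}(I)|$. All calls together thus take at most $\Delta\,|\mathrm{Th}(I_0)|$ rounds. Adding the rounds of Houdini proves Part 1.

For Part 2, every cover of $I$ must violate the final sample $\mathcal S$. Otherwise, the same run would give a wrong answer on the program $\mathcal S$. No constraint $W\to c$ of $\mathcal S$ is violated by two covers: if both contain $W$, then $W\subseteq I$, and so $c\in I$. Hence, $\mathcal S$ has at least $\Delta(I)$ constraints.

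The last statement follows from Part 1 and from Theorem 1 applied to the family of covers. $\square$

### 3.3 Computing the Conjectures

Call $Q\subseteq\mathcal C\setminus I$ a *test set* for $I$ if every conjunction strictly containing $I$ contains a point of $Q$. Since distinct covers intersect in $I$, we have $\Delta(I)\le|Q|$.

To compute its next conjecture, `Weaken` runs $\mathrm{Elim}(\mathrm{Th}(I\cup\{q\}))$ for each $q\in Q$ and takes a largest result. This is correct because an optimal $J$ contains some $q\in Q$, and therefore equals the least consistent conjunction containing $I\cup\{q\}$. The time is polynomial in $n$, $|Q|$, and the size of the sample.

## 4 Bounds for Standard Predicate Classes

We now evaluate these bounds for concrete predicates. All round lower bounds in this section hold for simple loops. They persist when predicates are added, since this preserves laminar families.

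### 4.1 Equalities and Integer Octagons

An inequality is *octagonal* if it has the form $\pm z_i\le b$ or $\pm z_i\pm z_j\le b$.

**Theorem 3 (Exponential classes).**

1. *For the equalities $z_i=z_j$ between $k$ variables over an infinite domain, learning a weakest invariant requires $2^{k-1}-1$ rounds in the worst case. Cardini takes at most $2^{k+1}$.*
2. *For every $k\ge1$, there are $4k$ octagonal inequalities over $\mathbb Z^{k+1}$ that require $2^k$ rounds, although their conjunction satisfies no nontrivial affine equation.*

*Proof (of Theorem 3).* In Part 1, conjunctions correspond to partitions of the variables, and a cover splits one block in two. The one-block partition has $2^{k-1}-1$ covers, which gives the lower bound.

A partition $I$ with $j$ blocks has $\sum_B(2^{|B|-1}-1)\le2^{k-j}-1$ covers, where $B$ ranges over its blocks. Every conjunction strictly above $I$ is the common refinement of the covers it contains. Mapping each member of a laminar family to this set of covers is therefore injective, and the images are nested or disjoint. Hence, $\lambda(I)\le2\Delta(I)$. Houdini takes at most $k$ rounds, and `Weaken` is called at most once for each $j$. The total is at most $k+\sum_{j=1}^k2(2^{k-j}-1)\le2^{k+1}$.

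For Part 2, take variables $t,z_1,\dots,z_k$ and the predicates

$$0\le z_i,\qquad z_i\le1,\qquad t\le z_i,\qquad t\le1-z_i\qquad(1\le i\le k).$$

Their conjunction is $I=\{(t,z)\mid t\le0,\ z\in\{0,1\}^k\}$. For $w\in\{0,1\}^k$, drop $t\le z_i$ when $w_i=0$, and drop $t\le1-z_i$ when $w_i=1$. The resulting conjunction is $I\cup\{(1,w)\}$. These are $2^k$ covers of $I$. $\square$

Showing the program to the learner does not remove this difficulty in general. Make $t$ and $z$ Boolean, and add a flag $\mathit{err}$, with $\neg\mathit{err}$ as both a predicate and the assertion. Start in $I=\neg t\wedge\neg\mathit{err}$, and let the loop body read an input $u$ and set $\mathit{err}$ if $t\wedge\varphi(z,u)$ holds. Then $I$ is weakest exactly if $\forall z\,\exists u\,\varphi(z,u)$, in which case it is the only invariant. Thus, no polynomial-time algorithm with a SAT oracle computes weakest invariants of Boolean programs unless the polynomial hierarchy collapses.

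### 4.2 Full-Dimensional Polyhedra

From now on, $\mathcal C=\mathbb R^d$ and the predicates define distinct closed half-spaces. For a full-dimensional $I\in\mathcal L$, let $V(I)$ be the set of predicates that define facets of $I$. We call these predicates *facets* as well. The first two of the following facts are standard [16].

- **(F1)** A set $X\subseteq\mathrm{Th}(I)$ defines $I$ if and only if $V(I)\subseteq X$.
- **(F2)** Every predicate in $\mathrm{Th}(I)$ is implied by at most $d$ facets of $I$.
- **(F3)** If $I\subseteq J\in\mathcal L$, then $V(I)\cap\mathrm{Th}(J)\subseteq V(J)$.

For (F3), a predicate $a\in\mathrm{Th}(J)\setminus V(J)$ is implied by $V(J)\subseteq\mathrm{Th}(I)\setminus\{a\}$, so it is not a facet of $I$.

**Theorem 4 (Weakening a polyhedron).** *For $d\ge2$, every full-dimensional $I\in\mathcal L$ has $\lambda(I)\le dn$. If also $d\le n/2+1$, the maximum of $\lambda(I)$ over all sets of $n$ half-spaces in $\mathbb R^d$ and all full-dimensional $I$ is exactly $d(n-d+2)-1$.*

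*Proof (of Theorem 4).* Let $v=|V(I)|$, where we may assume $v\ge1$, and let $\mathcal F$ be laminar above $I$. For $J\in\mathcal F$, put $A(J)=V(I)\setminus\mathrm{Th}(J)$, which is nonempty by (F1).

If $J\cap J'=I$, then $\mathrm{Th}(J)\cup\mathrm{Th}(J')$ defines $I$, so $A(J)$ and $A(J')$ are disjoint. If $J\subseteq J'$, then $A(J)\subseteq A(J')$. Thus, $A$ takes at most $2v-1$ values, and the members sharing a value form a chain.

Suppose that $J$ has an immediate predecessor $J^-$ in its chain. Charge $J$ to a predicate $b\in\mathrm{Th}(J^-)\setminus\mathrm{Th}(J)$, which is not a facet of $I$. Every member $K\subsetneq J$ is comparable with $J^-$, since $\emptyset\ne A(K)\subseteq A(J^-)$. It cannot lie strictly between $J^-$ and $J$, as it would then belong to the same chain. Hence, $K\subseteq J^-$, and $K$ satisfies $b$.

The members charged to $b$ are therefore pairwise incomparable, and their sets $A(J)$ are pairwise disjoint. Each of these sets meets any set of facets that implies $b$. By (F2), at most $\min\{d,v\}$ members are charged to $b$, which gives

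$$|\mathcal F|\le2v-1+\min\{d,v\}\,(n-v).$$

The right-hand side is at most $dn$. If $2\le d\le n/2+1$, it is maximized at $v=d$, where it equals $d(n-d+2)-1$.

For the matching example, take the predicates $z_i\ge0$ for $1\le i\le d$ and $\sum_i z_i\ge-j$ for $1\le j\le n-d$. Let $I$ be the nonnegative orthant, and define

$$
\begin{aligned}
J_{i,j}&=\{z\mid z_l\ge0\text{ for }l\ne i,\ \textstyle\sum_lz_l\ge-j\}&&(1\le i\le d,\ 1\le j\le n-d),\\
J_{i,n-d+1}&=\{z\mid z_l\ge0\text{ for }l\ne i\}&&(1\le i\le d),\\
K_i&=\{z\mid z_l\ge0\text{ for }l>i\}&&(2\le i\le d).
\end{aligned}
$$

The sets $J_{i,j}$ form a chain for each $i$, and sets with different $i$ intersect in $I$. The sets $K_i$ also form a chain. Finally, $K_i$ contains $J_{l,j}$ if $l\le i$ and intersects it in $I$ otherwise. This is a laminar family of size $d(n-d+1)+d-1$.

Writing $\mathbf u_i$ for the unit vectors, $-j\mathbf u_i$ is private to $J_{i,j}$, and $-(\mathbf u_1+\dots+\mathbf u_i)$ is private to $K_i$. $\square$

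### 4.3 Polyhedra with Equations

The *codimension* of a nonempty polyhedron is the number of independent affine equations it satisfies. This parameter determines the exponent of the round complexity.

**Theorem 5 (Real linear inequalities).** *Consider $n$ closed half-spaces in any dimension, and programs whose strongest conjunctive invariant is nonempty and has codimension at most $e$.*

1. *Cardini takes at most $n^2+2n^e+1$ rounds. For fixed $e$ and rational coefficients, each round takes polynomial time.*
2. *For fixed $e$, every learner needs $\Omega(n^{\max\{2,e\}})$ rounds in the worst case.*
3. *For octagonal predicates, Cardini takes at most $n^2+3^en+1$ rounds. There are $2e^2$ such predicates that require $3^e-1$ rounds.*

*Proof (of Theorem 5).* Every conjunctive invariant $I$ has some codimension $e'\le e$. We construct a test set for it.

Write each predicate $p$ as $\langle a_p,z\rangle\le b_p$. Split $\mathrm{Th}(I)$ into the set $E$ of predicates that are tight on all of $I$ and the remainder $N$. The equations of $E$ define the affine hull of $I$. Fix a point $o$ in the relative interior of $I$, at which all predicates of $N$ hold strictly. Fix also an $e'$-dimensional coordinate subspace $U$ complementary to the direction space of the affine hull.

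For a sufficiently small $\varepsilon>0$, let $Q$ contain the following points.

- For each facet $\Phi$ of $I$ within its affine hull, take $o_\Phi+\varepsilon(o_\Phi-o)$, where $o_\Phi$ lies in the relative interior of $\Phi$. Among the predicates of $\mathrm{Th}(I)$, this point violates exactly those in $N$ that are tight on $\Phi$.
- If $e'\ge1$, consider each line in $U$ defined by $e'-1$ equations $\langle a_p,r\rangle=0$ with $p\in E$. For both of its directions $r$, take $o+\varepsilon r$. This point lies outside the affine hull. Among the predicates of $\mathrm{Th}(I)$, it violates exactly those $p\in E$ with $\langle a_p,r\rangle>0$.

Let $J\supsetneq I$ be a conjunction that contains no point of the first kind. Then $\mathrm{Th}(J)$ includes a defining inequality for every facet, so $J$ meets the affine hull of $I$ exactly in $I$. Hence, some $c\in J$ lies outside this hull.

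Let $u\ne0$ be the component of $c-o$ in $U$. We have $\langle a_p,u\rangle\le0$ for all $p\in E\cap\mathrm{Th}(J)$. Consider the cone of all $r\in U$ such that, for every $p\in E$, we have $\langle a_p,r\rangle\le0$ if $\langle a_p,u\rangle\le0$, and $\langle a_p,r\rangle\ge0$ otherwise. This cone contains $u$. It contains no line, because only $0\in U$ is orthogonal to all $a_p$ with $p\in E$. It therefore has an extreme ray $r$, which lies on one of the lines above, and $o+\varepsilon r\in J$.

Thus, $Q$ is a test set. It has at most $n$ points of the first kind and at most $2n^{e-1}$ of the second, so Theorem 2 gives the bound in Part 1. The sets of violated predicates can be computed by linear programming and Gaussian elimination, and Sect. 3.3 gives the running time.

For Part 2, the example in Theorem 4 with $d=\lfloor n/2\rfloor+1$ requires at least $n^2/4$ rounds already for $e=0$. For $e\ge2$, let $m=\lfloor n/3\rfloor\ge e$, and identify $z\in\mathbb R^e$ with the polynomial $f_z(t)=z_1+z_2t+\dots+z_et^{e-1}$. Take the predicates

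$$f_z(i)\ge0,\qquad f_z(i)\le0,\qquad z_e\le i\qquad(1\le i\le m).$$

Their conjunction is $I=\{0\}$. For $A\subseteq\{1,\dots,m\}$ with $|A|=e-1$ and for $1\le j\le m$, let

$$J_{A,j}=\Big\{\mu\prod_{i\in A}(t-i)\ \Big|\ 0\le\mu\le j\Big\}.$$

This segment is defined by the equations $f_z(i)=0$ for $i\in A$, one sign condition at a point outside $A$, and $z_e\le j$. Segments with the same $A$ are nested, and those with different $A$ meet in $I$. The far endpoint of each is private. Theorem 1 gives the lower bound $m\binom m{e-1}=\Omega(n^e)$.

For Part 3, the equations defining a line in $U$ have the form $r_i=\pm r_j$ or $r_i=0$. The sign vector of a solution is again a solution. Each direction is thus represented by a nonzero vector in $\{0,\pm1\}^{e'}$, and $|Q|\le n+3^e$. Conversely, consider all $2e^2$ homogeneous octagonal inequalities over $\mathbb R^e$. Each of the $3^e-1$ rays spanned by a nonzero vector in $\{0,\pm1\}^e$ is a conjunction that covers $\{0\}$. $\square$

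### 4.4 A Subquadratic Algorithm in Fixed Dimension

The quadratic lower bound for $e=0$ uses linearly many variables. We now show that growing dimension is necessary for it. The idea is to make small weakenings in depth-first order, and to call `Weaken` only when its success would guarantee substantial progress.

Let $G=\lfloor\sqrt n\rfloor$. Algorithm 2 works in *epochs*. It stores the current invariant $I$ as $T=\mathrm{Th}(I)$, and $T_0$ denotes the value of $T$ at the start of the epoch. For a facet $a$ of $I$, the set $T\setminus\{a\}$ is closed by (F1). We write

$$X(a)=\mathrm{Elim}(T\setminus\{a\}),\qquad D(a)=T\setminus X(a).$$

The facet $a$ is *light* if $X(a)$ exists and $|T_0\setminus X(a)|\le G$.

**Algorithm 2.** Learning a weakest full-dimensional polyhedron

```
T ← the result of Houdini;
repeat                                              // one epoch
    T0 ← T; start with an empty stack;
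    while there is a light facet do
        if the stack is empty then push a light facet;
        else let a be the top of the stack;
            if a is not a light facet then pop a;
            else if some facet a' in D(a) has a ∉ D(a') then push a';
            else conjecture X(a);
                 if accepted then T ← X(a), else extend S;
    if Weaken([[T]]) returns J then T ← Th(J), else return T;
```

**Theorem 6 (Fixed dimension).** *Consider $n$ closed half-spaces in $\mathbb R^d$, $d\ge2$. If the strongest conjunctive invariant is full-dimensional, Algorithm 2 learns a weakest invariant in $O(dn^{3/2})$ rounds.*

*Proof (of Theorem 6).* The output is certified by `Weaken`, so it remains to count rounds.

*Epochs.* When the inner loop ends, no facet is light. Any strictly weaker conjunctive invariant $J$ omits a facet $a$, and so $\mathrm{Th}(J)\subseteq X(a)$. Hence, every epoch except the last removes more than $G$ predicates, and there are at most $\sqrt n+1$ epochs. Each call to `Weaken` takes at most $dn$ rounds by Theorem 4.

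*The stack.* The set $X(a)$ only shrinks over time, and a facet remains a facet until it leaves $T$. A popped predicate is therefore never a light facet again in that epoch.

If $a'\in D(a)$ is a facet, then $X(a)\subseteq X(a')$, so only light facets are pushed. Moreover, every consistent closed subset of $T$ that omits a stack element also omits all elements above it. This property is established by each push and persists as $T$ shrinks and $\mathcal S$ grows. Thus, a facet $a'$ with $a\notin D(a')$ is not already on the stack. It follows that each predicate is pushed at most once per epoch.

*The conjectures.* For a conjecture $q$ of the inner loop, let $T_q$ and $D_q$ be the values of $T$ and $D(a)$ at that time. Let $A_q$ be the set of facets in $D_q$ at that time. Since no push was possible, the conjecture equals $X(a')$ for every $a'\in A_q$. Within one epoch, this has two consequences.

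**(a)** *Each predicate belongs to $A_q$ for at most $G$ conjectures $q$.* These conjectures shrink strictly, and each omits between $1$ and $G$ predicates of $T_0$.

**(b)** *If $q$ precedes $q'$ and $A_q\cap A_{q'}\ne\emptyset$, then $D_q\cap T_{q'}\subseteq D_{q'}$ and $A_q\subseteq A_{q'}$.* The first inclusion holds because $X(a)$ only shrinks for a common element $a$. For the second, if $T_{q'}$ omitted one element of $A_q$, it would omit all of $D_q$, including $a$. Hence, $A_q\subseteq T_{q'}$, and the claim follows from the first inclusion and (F3).

At most $2n$ conjectures per epoch come directly after a push or pop. These include the first conjecture and each one following an acceptance. Any other conjecture $q$ follows a rejected conjecture $q^-$ with the same $T$ and the same top of the stack, so $D_{q^-}\subsetneq D_q$.

If also $A_{q^-}\subsetneq A_q$, then by (b) the set $A_q$ has not occurred earlier in the epoch. Again by (b), the sets $A_q$ are nested or disjoint, so this happens at most $2n$ times per epoch.

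Call the remaining conjectures, those with $A_{q^-}=A_q$, *local*. For each of them, choose $b_q\in D_q\setminus D_{q^-}$. Suppose that $q$ precedes $q'$ in the same epoch, that both are local, and that $b_q=b_{q'}$. Then $A_q$ and $A_{q'}$ are disjoint, since otherwise (b) would give $b_q\in D_{q'^-}$.

*Counting local conjectures.* Say that $q$ becomes *spoiled* when a predicate of $D_q\setminus A_q$ turns into a facet later in the same inner loop.

**(c)** *Suppose that $q$ is a conjecture of the current inner loop that is not yet spoiled, and that $b\in D_q\cap T$. Then $A_q$ meets every set $B$ of current facets that implies $b$.* Indeed, $T_q\setminus D_q$ is closed and omits $b$, so $B$ meets $D_q$. As $q$ is not spoiled, every current facet in $D_q$ belongs to $A_q$.

Suppose that an acceptance turns $b$ into a facet. Apply (c) just before this acceptance, with $|B|\le d$ as in (F2). By (a), the predicate $b$ spoils at most $dG$ conjectures. Each predicate turns into a facet at most once in the entire run, so at most $dGn$ conjectures are ever spoiled.

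Finally, fix an epoch and a predicate $b$, and consider the local conjectures with $b_q=b$ that are never spoiled. Apply (c) at the time of the last one. Their sets $A_q$ are pairwise disjoint and all meet one set of size at most $d$, so there are at most $d$ of them. This gives at most $dn$ such conjectures per epoch.

Including the rounds of Houdini, the total is at most

$$n+1+(\sqrt n+1)(4n+2dn)+dGn=O(dn^{3/2}).\qquad\square$$

## 5 Conclusion

Sorcar's preference for weak invariants can be turned into a guarantee, at a cost governed by the logical dependencies among the predicates. Laminar families give the exact cost of one weakening, and the number of covers decides whether polynomially many rounds suffice overall. For real linear inequalities, the exponent is set by the number of equations in the strongest invariant. Equalities and integer octagons can require exponentially many rounds, although irredundant invariants over the same predicates are easy to learn.

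Two gaps remain. For arbitrary predicates, we determine the cost of learning from scratch only up to a factor $O(n)$. For full-dimensional polyhedra in fixed dimension, that cost lies between $\Omega(n)$ and $O(n^{3/2})$. We have not evaluated the algorithms experimentally.
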